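# The Exact Optimal Error of Fully Distributed Optimization for Randomly Oriented Strongly Convex Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Newton-type methods such as Network-GIANT exploit local curvature while exchanging only vectors. This paper determines, in an average-case model, how accurate any method with such limited communication can be. Each of $N$ nodes holds an $L$-smooth, $\mu$-strongly convex loss on $\mathbb R^n$, not necessarily quadratic, composed with an independent uniformly random rotation. The network is an arbitrary sequence of directed graphs, local computation is unrestricted, and messages are arbitrary strings of $o(n^2)$ bits. For fixed $N$ and $k$, as $n\to\infty$, we show that a scalar recursion gives the smallest mean-square error that any protocol can reach at a given node after $k$ rounds. One algorithm of expectation-propagation type attains this error at all nodes and rounds simultaneously. It needs $2N$ scalars computed in advance from the unrotated losses, but no knowledge of the network. It sends at most $N$ vectors per link and round, and only one on fixed trees and complete graphs. On a fixed strongly connected graph, under a nondegeneracy condition, the limiting optimal error decays linearly. Its rate solves a Perron root equation involving only the hop distances and one number per node.

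## I. Introduction

In fully distributed optimization, the nodes of a network minimize a sum of private losses by exchanging messages with their neighbours. In high dimension, a link can usually carry a few vectors per round but not a Hessian. The basic question is how much accuracy a given number of such rounds can buy.

For smooth strongly convex losses, gradient tracking converges linearly [4]. The optimal worst-case order of the number of rounds is known for fixed graphs [5], for time-varying graphs [7], and, up to logarithms, for similar losses [6]. These lower bounds restrict the iterates to spans of locally computed vectors. Arjevani and Shamir [8] allow local Hessian inverses within such a restriction, remove the restriction for a single round, and ask about several rounds. Lower bounds without a span restriction are also known for total bit counts [9] and for matrix-vector queries [10], [11].

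Newton-type methods aim to do better with the same messages. GIANT [3] averages local Newton directions, and Network-GIANT [2] combines them with gradient tracking. Das, Schenato and Dey [1] bound the rate of Network-GIANT in terms of the step size, the spectral norm $\sigma$ of the consensus matrix and a Hessian approximation error. They attribute the lack of superlinear convergence to consensus and to the cost of sending Hessians. Their analysis concerns one algorithm. It leaves open which rate is the best possible, and how local curvature should be used to reach it.

This article answers both questions exactly for losses with independent random orientations, in the high-dimensional limit. The closest precedents we know are centralized: optimal average-case methods for quadratics [12], and the optimality of approximate message passing among first-order methods [13].

Our algorithm belongs to the family of expectation propagation [14], [15] and vector approximate message passing [16], [17]. Scalar error recursions are well established for that family, and a decentralized message-passing method on trees is analysed in [18]. The proof also borrows the use of martingale increments from [19] and the round-by-round reasoning of pointer chasing from [20].

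### Contributions

All results assume independent uniformly random orientations, with the number of nodes and the round fixed as $n\to\infty$.

- We give an algorithm, Network-EP, and compute its mean-square error at every node and round, on every time-varying directed network (Theorem 1).
- We prove that no protocol with $o(n^2)$-bit messages has a smaller error, even if it knows the network in advance. A protocol with bounded output that matches this error must return asymptotically the same vector (Theorem 2).
- For a fixed strongly connected graph and nondegenerate losses, we determine the exact linear rate of the limiting optimal error (Theorem 3).

## II. Problem Formulation

There are $N\ge2$ nodes and a deterministic sequence of directed edge sets $\mathcal E_1,\mathcal E_2,\dots$. If $(j,i)\in\mathcal E_k$, the message produced by $j$ in round $k-1$ reaches $i$ in round $k$. No connectivity is assumed.

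An *event* is a pair $(i,k)$ with $k\ge0$. Write $(j,k-1)\to(i,k)$ if $j=i$ or $(j,i)\in\mathcal E_k$, and let $\preceq$ be the partial order generated by these arrows. The latest round of $j$ that $i$ can have heard about by round $k$ is

$$\tau_{ij}^k=\max\{t:(j,t)\preceq(i,k)\},$$

with $\tau_{ij}^k=-1$ if there is none. The nodes seek

$$x^\star=\arg\min_{x\in\mathbb R^n}\frac1N\sum_{i=1}^Nf_i(x).$$

**Assumption 1 (losses).** The losses are $f_i(x)=\varphi_i(O_i^{\top}x)$, where $O_1,\dots,O_N$ are independent and Haar distributed on $SO(n)$. The *shapes* $\varphi_i$ are deterministic $C^2$ functions with

$$\mu I\preceq\nabla^2\varphi_i\preceq LI,\qquad\|\nabla\varphi_i(0)\|\le R\sqrt n .$$

The shapes may depend arbitrarily on $i$ and $n$, while $N,\mu,L,R$ are fixed. We put $\kappa=L/\mu$.

Strong convexity gives $\|x^\star\|\le R\sqrt n/\mu$, so we divide squared errors by $n$.

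**Assumption 2 (protocols).** At each event $(i,k)$, a protocol produces an estimate $\hat x_i^k$ and a message of at most $B_n=o(n^2)$ bits. Both are arbitrary measurable functions of $O_i$, the messages produced at events $\prec(i,k)$, and a shared random seed independent of the rotations. The protocol may depend on all the shapes and on the whole network.

This model forwards messages for free. It therefore contains every ordinary protocol that sends $o(n^2)$ bits per link and round. Examples are gradient tracking, ADMM and Network-GIANT with $o(n)$ bits per transmitted coordinate.

**Remark 1.** Independent random losses with rotation-invariant laws fit this model. Each has the same law as a randomly rotated copy of itself, and we may condition on the unrotated copies. An example is logistic regression,

$$f_i(x)=\sum_{l=1}^{m}\log\big(1+e^{-v_{il}a_{il}^{\top}x}\big)+\frac\lambda2\|x\|^2,$$

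with $m=O(n)$ independent features $a_{il}\sim\mathcal N(0,I/n)$. The labels may be independent of the features, or generated at each node by its own independent isotropic ground truth. The bounds in Assumption 1 then hold with probability tending to one. For a ground truth common to all nodes, we obtain only the lower bound (Corollary 1).

Throughout, $Z$ and $Z'$ denote independent standard Gaussian vectors in $\mathbb R^n$.

## III. Algorithm Description

The algorithm has two parameters per node, a curvature $r_i$ and a variance $V_i$. Given these, set

$$\omega_i=\sum_{j\ne i}r_j,\qquad Q_i=\sum_{j\ne i}V_j,\qquad g=\Big(\sum_jr_j\Big)^{-1},$$

$$p_i(s)=\arg\min_x\Big\{\varphi_i(x)+\frac{\omega_i}2\|x\|^2-\langle s,x\rangle\Big\},\qquad m_i(s)=\frac{p_i(s)}g-s .$$

The Jacobian of $m_i$ is

$$A_i(s)=g^{-1}\big(\nabla^2\varphi_i(p_i(s))+\omega_iI\big)^{-1}-I.$$

**Lemma 1.** Under Assumption 1, for every $n$ there exist $r_i\in[\mu,L]$ and $V_i\in[0,2N\kappa^5R^2]$ such that

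$$\mathbb E\operatorname{tr}A_i(\sqrt{Q_i}Z)=0,\qquad\frac1n\mathbb E\|m_i(\sqrt{Q_i}Z)\|^2=V_i\qquad\text{for all }i. \tag{1}$$

*Proof.* See Appendix A. ∎

Fix any such solution. It depends on neither the rotations nor the network. For quadratic shapes, the first equation in (1) is the subordination equation of free additive convolution [21], evaluated at zero.

Define $M_i(s,u)=\mathbb E\,m_i(s+\sqrt uZ)$. For $0\le u\le Q_i$, let

$$\Phi_i(u)=\frac1n\mathbb E\big\|m_i(S+\sqrt uZ)-M_i(S,u)\big\|^2,\qquad S=\sqrt{Q_i-u}\,Z',$$

and put $\Phi_i(u)=\Phi_i(Q_i)$ for $u>Q_i$. Thus $\Phi_i(u)$ is the uncertainty in the output of $m_i$ when its input is known up to variance $u$.

**Network-EP.** Put $y_j^{-1}=0$ and $\varepsilon_j^{-1}=V_j$. In round $k\ge0$, node $i$ adds up the most recent messages of the other nodes,

$$s_i^k=\sum_{j\ne i}y_j^{\tau_{ij}^k},\qquad u_i^k=\sum_{j\ne i}\varepsilon_j^{\tau_{ij}^k}, \tag{2}$$

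and computes

$$x_i^k=\mathbb E_Z\arg\min_x\Big\{f_i(x)+\frac{\omega_i}2\|x\|^2-\big\langle s_i^k+\sqrt{u_i^k}\,Z,\,x\big\rangle\Big\}, \tag{3}$$

$$y_i^k=\big[x_i^k/g-s_i^k\big],\qquad\varepsilon_i^k=\Phi_i(u_i^k). \tag{4}$$

Here $[\cdot]$ rounds to the lattice $n^{-1}\mathbb Z^n$. The estimate is $x_i^k$, and the message is $(y_i^k,\varepsilon_i^k)$. The expectations are local computations, which we treat as exact.

**Remark 2.** Each node forwards the most recent message it holds from every node, so a link carries at most $N$ vectors per round. For fixed $k$, each vector takes $O(n\log n)$ bits. The accompanying scalars and time stamps do not depend on the rotations. On a complete graph no forwarding is needed. On a fixed undirected tree one vector per link also suffices: a node sends each neighbour its own $y_i^k$ plus the vectors just received from its other neighbours.

**Remark 3.** Let $f_i$ be quadratic with Hessian $H_i$, and ignore rounding. The expectation in (3) then has no effect, and $y_i^k=r_ix_i^k-\nabla f_i(x_i^k)$. Once node $i$ has heard from every node, the update reads

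$$x_i^k=\tilde x-(H_i+\omega_iI)^{-1}\Big(\nabla f_i(\tilde x)+\sum_{j\ne i}\nabla f_j(x_j)\Big),\qquad\tilde x=\frac1{\omega_i}\sum_{j\ne i}r_jx_j,$$

where $x_j$ is the iterate of node $j$ in round $\tau_{ij}^k$. As in Network-GIANT, this is an average of iterates followed by a local Newton step on an estimate of the global gradient. Here, however, a Hessian shift replaces the step size, the node's own previous iterate is left out, and delayed sums replace gossip.

## IV. Convergence Analysis

### A. The exact error and its optimality

We first record the properties of $\Phi_i$.

**Lemma 2.** The map $m_i$ is $\kappa$-Lipschitz. The function $\Phi_i$ is concave and nondecreasing, and

$$V_i-\Phi_i(Q_i)=\frac1n\|M_i(0,Q_i)\|^2,\qquad0\le\Phi_i(u)\le\Big(1-\frac1\kappa\Big)\frac{r_i}{\omega_i}\,u . \tag{5}$$

If $Q_i>0$, then $\Phi_i'(0)=\frac1n\mathbb E\|A_i(\sqrt{Q_i}Z)\|_F^2$.

*Proof.* The eigenvalues of $A_i$ have the form $(r_i-h)/(h+\omega_i)$ with $h\in[\mu,L]$. This gives the Lipschitz bound. The rest is trivial if $Q_i=0$, so let $Q_i>0$.

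Let $nc_l$ be the squared $L^2$ norm of the degree-$l$ Hermite component of $m_i(\sqrt{Q_i}Z)$. Then $V_i=\sum_{l\ge0}c_l$ and $nc_0=\|M_i(0,Q_i)\|^2$. By Mehler's formula,

$$\Phi_i(u)=\sum_{l\ge1}c_l\big(1-(1-u/Q_i)^l\big),\qquad0\le u\le Q_i.$$

This proves concavity, monotonicity and the identity in (5). It also gives $\Phi_i'(0)=\sum_llc_l/Q_i=\frac1n\mathbb E\|A_i\|_F^2$.

Finally, $0\prec I+A_i\preceq\frac{r_i+\omega_i}{\mu+\omega_i}I$ and $\mathbb E\operatorname{tr}A_i=0$. Hence

$$1+\Phi_i'(0)=\frac1n\mathbb E\operatorname{tr}(I+A_i)^2\le\frac{r_i+\omega_i}{\mu+\omega_i}.$$

Therefore $\omega_i\Phi_i'(0)\le r_i-\mu\le(1-1/\kappa)r_i$, and concavity completes (5). ∎

The scalars in (2) and (4) obey a closed deterministic recursion. We have $u_i^0=Q_i$ and $\varepsilon_i^0\le V_i$, so by induction $u_i^k$ and $\varepsilon_i^k$ are nonincreasing in $k$. Define

$$e_i^k=g^2\big(u_i^k+\Phi_i(u_i^k)\big)=g^2\sum_{j=1}^N\varepsilon_j^{\tau_{ij}^k}. \tag{6}$$

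**Theorem 1.** Let Assumption 1 hold. For every network, node $i$ and fixed round $k$, Network-EP satisfies

$$\frac1n\mathbb E\|x_i^k-x^\star\|^2=e_i^k+o(1)\qquad(n\to\infty).$$

**Theorem 2.** Let Assumption 1 hold. For every network, node $i$ and fixed round $k$, every protocol satisfying Assumption 2 has

$$\frac1n\mathbb E\|\hat x_i^k-x^\star\|^2\ge e_i^k-o(1)\qquad(n\to\infty). \tag{7}$$

If $\|\hat x_i^k\|\le C\sqrt n$ for a constant $C$, then, more precisely,

$$\frac1n\mathbb E\|\hat x_i^k-x^\star\|^2=e_i^k+\frac1n\mathbb E\|\hat x_i^k-x_i^k\|^2+o(1), \tag{8}$$

where $x_i^k$ is the iterate of Network-EP on the same losses and network.

*Proof.* Both theorems are proved in Appendix B. ∎

The proof approximates $x^\star/g$ by the sum of the increments $y_j^t-y_j^{t-1}$. It shows that, whatever the protocol sends, each increment looks like an independent Gaussian vector at every event that its author cannot yet have reached.

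**Remark 4.** The theorems also cover random link failures independent of the losses, by conditioning on the network. The exponent in $o(n^2)$ cannot be raised, because $O(n^2\log n)$ bits describe a quadratic loss to vanishing error.

The lower bound persists when the losses share a low-dimensional structure.

**Corollary 1.** Modify Assumption 1 so that the $O_i$ are independent and Haar distributed on the rotations that fix pointwise a deterministic subspace $\mathcal U$ of dimension $o(n)$. Let $a$ be the mean of the projection of $x^\star$ onto $\mathcal U$. Then (7) holds with $e_i^k$ computed from the shapes $z\mapsto\varphi_i(a+z)$ on $\mathcal U^\perp$.

*Proof.* On the ball $\|x\|\le R\sqrt n/\mu$, the gradient $O_i\nabla\varphi_i(O_i^\top x)$ is $O(\sqrt n)$-Lipschitz in $O_i$. By strong convexity, so is $x^\star$. The Poincaré inequality on the rotation group has constant $O(1/n)$ [22], so every coordinate of $x^\star$ has variance $O(1)$. The projection of $x^\star$ onto $\mathcal U$ is thus within mean-square distance $o(n)$ of $a$.

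The minimizer of $\sum_if_i$ over $a'+\mathcal U^\perp$ is $O(1)$-Lipschitz in $a'\in\mathcal U$. Hence $x^\star$ is within mean-square distance $o(n)$ of the minimizer over $a+\mathcal U^\perp$. The restricted shapes satisfy Assumption 1 with a larger $R$. Apply Theorem 2 to the projection of $\hat x_i^k$ onto $\mathcal U^\perp$. ∎

For the logistic model of Remark 1 with a common ground truth, take $\mathcal U$ to be its span.

### B. The optimal linear rate on a fixed graph

Suppose that $r_i$, $V_i$ and, pointwise, $\Phi_i$ converge as $n\to\infty$. By Lemmas 1 and 2, this always holds along a subsequence. In this subsection the same symbols denote the limits, so $e_i^k$ is the limiting optimal error. Let $\alpha_i=\Phi_i'(0)$ be the slope of the limiting function.

**Theorem 3.** In this setting, let the network be a fixed strongly connected directed graph, and let $d_{ij}$ be the length of a shortest path from $j$ to $i$. Suppose that $\alpha_i>0$ for all $i$. Define the $N\times N$ matrix

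$$G(\rho)_{ij}=\alpha_i\,\rho^{-2d_{ij}}\quad(i\ne j),\qquad G(\rho)_{ii}=0 .$$

There is a unique $\rho_\star\in(0,1)$ at which $G(\rho_\star)$ has spectral radius one, and

$$\lim_{k\to\infty}(e_i^k)^{1/(2k)}=\rho_\star\qquad\text{for every }i.$$

*Proof.* See Appendix C. ∎

**Remark 5.** Since $\rho_\star>0$, no protocol converges superlinearly in this limit. The graph enters only through its distances, and $\sigma$ does not appear. The order of limits matters here: $n\to\infty$ comes first. We make no claim about $k\to\infty$ at fixed $n$, where whole Hessians can eventually be transmitted.

## V. Numerical Analysis

This section evaluates the formulas above. It reports no simulations.

Suppose that all $\alpha_i$ equal $\alpha$ and that the graph is vertex-transitive, with $N_d$ nodes at distance $d$ from any given node. Theorem 3 then reduces to

$$\alpha\sum_{d\ge1}N_d\,\rho_\star^{-2d}=1 .$$

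Consider quadratic shapes with a common limiting eigenvalue law $\nu$ and positive limits $V_i$. Then $\Phi_i(u)=\alpha u$ on $[0,Q_i]$. We may take all $r_i$ equal to $r$, where

$$\int\frac{r-h}{h+(N-1)r}\,d\nu(h)=0,\qquad\alpha=\int\Big(\frac{r-h}{h+(N-1)r}\Big)^2d\nu(h).$$

**Effect of the spectrum.** For two adjacent nodes, $\rho_\star^2=\alpha$. If $\nu$ has equal atoms at $\mu$ and $L$, then $r=\sqrt{\mu L}$ and

$$\rho_\star=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

If instead $\log h$ is uniform on $[\log\mu,\log L]$, then $r$ is unchanged, but

$$\rho_\star^2=1-\frac4{\log\kappa}\tanh\frac{\log\kappa}4 .$$

With the same local condition number, one digit of accuracy asymptotically costs order $\sqrt\kappa$ rounds in the first case and order $\log\kappa$ in the second.

**Effect of the graph.** For Gaussian least squares with $m$ samples per node and $n/m\to c\in(0,1)$, $\nu$ is the Marchenko–Pastur law. Its transform $\psi(\omega)=\int(h+\omega)^{-1}d\nu(h)$ satisfies $1/\psi=\omega+1/(1+c\psi)$. This gives $g=1/(N-c)$. Differentiating and using $-\psi'=g^2(1+\alpha)$ gives

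$$\alpha=\frac c{N^2-c}.$$

For $N=16$ and $c=1/2$ we have $\alpha=1/511$, and the optimal rates are as follows.

| Graph | Equation for $q=\rho_\star^{-2}$ | $\rho_\star$ |
|---|---|---|
| Complete | $15q=511$ | 0.171 |
| Star | $(14+15/511)q^2=511$ | 0.407 |
| Hypercube | $(1+q)^4=512$ | 0.516 |
| Ring | $2(q+\dots+q^7)+q^8=511$ | 0.729 |
| Directed ring | $q+\dots+q^{15}=511$ | 0.847 |

## VI. Conclusions

For independently oriented smooth strongly convex losses in high dimension, the best error that subquadratic messages allow after a fixed number of rounds is given by (6). One algorithm attains it on every network, and on fixed graphs its decay rate solves a Perron root equation.

Three questions remain outside these results. The first is the exact optimum when the losses share an unknown ground truth or covariance, as in the statistically homogeneous setting that motivates GIANT. The second is whether one vector per link suffices on general graphs. The third is the regime in which $N$ or $k$ grows with $n$.

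## Appendix A. Proof of Lemma 1

Let $\bar V=2N\kappa^5R^2$. For $(r,V)\in[\mu,L]^N\times[0,\bar V]^N$, define $\omega_i,Q_i,p_i$ as in Section III. With $S_i=\sqrt{Q_i}Z$, put

$$g_i=\frac1n\mathbb E\operatorname{tr}\nabla p_i(S_i)\in\Big[\frac1{L+\omega_i},\frac1{\mu+\omega_i}\Big],\qquad W_i=\frac1n\mathbb E\Big\|\frac{p_i(S_i)}{g_i}-S_i\Big\|^2 .$$

The map $(r,V)\mapsto\big(1/g_i-\omega_i,\ \min\{\bar V,W_i\}\big)_i$ is continuous by dominated convergence, and it maps the box into itself. By Brouwer's theorem it has a fixed point. There $g_i=g$ for all $i$, which is the first equation of (1). It remains to show that $W:=\sum_iW_i\le\bar V$, since then $V_i=W_i$.

Strong convexity and Gaussian integration by parts give

$$(\mu+\omega_i)\,\mathbb E\|p_i(S_i)-p_i(0)\|^2\le\mathbb E\langle p_i(S_i)-p_i(0),S_i\rangle=nQ_ig .$$

Expanding the square, we obtain

$$\frac1n\mathbb E\|m_i(S_i)-m_i(0)\|^2\le\beta_iQ_i,\qquad\beta_i=\frac{r_i-\mu}{\mu+\omega_i}.$$

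Also, $\|m_i(0)\|\le\frac{r_i+\omega_i}{\mu+\omega_i}R\sqrt n\le\kappa R\sqrt n$. Since $Q_i\le W-W_i$, Young's inequality yields

$$W_i\le(1+\kappa^{-1})\beta_i(W-W_i)+(1+\kappa)\kappa^2R^2,$$

and hence

$$W_i\le(1+\kappa^{-1})\frac{\beta_i}{1+\beta_i}W+(1+\kappa)\kappa^2R^2 .$$

Now $\sum_i\beta_i/(1+\beta_i)=g\sum_i(r_i-\mu)\le1-\kappa^{-1}$. Summing over $i$ gives $W\le(1-\kappa^{-2})W+2N\kappa^3R^2$, that is, $W\le\bar V$. ∎

## Appendix B. Proof of Theorems 1 and 2

It suffices to prove (8). Theorem 1 is the case $\hat x_i^k=x_i^k$. For (7), project the estimate onto the ball of radius $R\sqrt n/\mu$, which cannot increase its error. We may also assume that the protocol is deterministic. Indeed, if (8) holds along every sequence of deterministic protocols, then it holds uniformly over them and can be averaged over the seed.

Fix the event $(i,k)$ and an integer $K>k$. Replace the graphs after round $k$ by complete graphs, and let the protocol be silent after round $k$. This changes nothing in (8). Run the protocol and Network-EP side by side up to round $K+1$. Asymptotic notation refers to $n\to\infty$ with $K$ fixed. We write $Y\approx Y'$ if $\mathbb E\|Y-Y'\|^2=o(n)$.

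Rotation invariance of $Z$ gives

$$y_j^t=\big[O_jM_j(O_j^\top s_j^t,u_j^t)\big]. \tag{9}$$

Each $M_j(\cdot,u)$ is $\kappa$-Lipschitz, and $\|M_j(0,u)\|=O(\sqrt n)$. By induction, all vectors of Network-EP surely have norm $O(\sqrt n)$.

### Step 1: What the messages reveal about a rotation

The *record* of an event $(j,t)$ consists of the protocol's message, the vector $y_j^t$, and the vector $\zeta_j^t=[O_j^\top s_j^t]$. The record of $(i,k)$ also contains $[\hat x_i^k]$. Each record is a function of $O_j$ and of the records of earlier events in the order $\prec$. It takes $e^{o(n^2)}$ values.

A *past* is a set of events, of rounds at most $K+1$, that is closed under taking predecessors. An example is the cone $C(j,t)=\{e:e\preceq(j,t)\}$. Let $T_P$ be the list of records of a past $P$.

For a possible value $\theta$ of $T_P$, let $\mathcal A_j(\theta)$ be the set of rotations for which node $j$, when given the earlier records in $\theta$, reproduces its own records in $\theta$. Induction along $\prec$ shows that

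$$\{T_P=\theta\}=\bigcap_j\{O_j\in\mathcal A_j(\theta)\}.$$

Given $T_P=\theta$, the rotation $O_j$ is therefore Haar conditioned on $\mathcal A_j(\theta)$. This has two consequences.

**(R1)** If $(j,t)$ is the last event of node $j$ in $P$, the conditional law of $O_j$ given $T_P$ equals its conditional law given $T_{C(j,t)}$. If $j$ has no event in $P$, this law is Haar.

**(R2)** The expected relative entropy of this law with respect to Haar measure is

$$\mathbb E\log\frac1{\mathrm{Haar}(\mathcal A_j(T_P))}\le H(T_P)=o(n^2),$$

where $H$ is Shannon entropy. The inequality holds because $\mathbb P(T_P=\theta)\le\mathrm{Haar}(\mathcal A_j(\theta))$.

We use the following known inequality. There is an absolute constant $C_0$ such that, for $n\ge3$ and every probability measure $\nu$ on $SO(n)$,

$$\mathcal W_2^2(\nu,\mathrm{Haar})\le\frac{C_0}n\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar}). \tag{10}$$

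Here $\mathcal W_2$ is the quadratic Wasserstein distance, taken for the Frobenius norm. Inequality (10) follows from the logarithmic Sobolev inequality on $SO(n)$ [22, Ch. 5] and the Otto–Villani theorem [23].

### Step 2: Fresh vectors

Let $T$ be a finitely valued random variable. Call $Y$ *$\delta$-fresh given $T$* if, on an enlarged probability space, $Y\approx\Gamma$ for some $\Gamma\sim\mathcal N(0,\delta I)$ independent of $T$. Equivalently,

$$\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(Y\mid T),\mathcal N(0,\delta I)\big)=o(n).$$

The vector $\Gamma$ can always be generated from $(T,Y)$ and independent auxiliary randomness. Freshness given $T$ implies freshness given any function of $T$.

Fresh vectors also add. Let $Y_1$ be $\delta_1$-fresh given $T_1$, let $Y_2$ be $\delta_2$-fresh given $T_2$, and suppose that $(T_1,Y_1)$ is a function of $T_2$. Then

$$Y_1+Y_2\ \text{ is }(\delta_1+\delta_2)\text{-fresh given }T_1. \tag{11}$$

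To see this, take $\Gamma_2\approx Y_2$ independent of $T_2$, and generate $\Gamma_1\approx Y_1$ from $(T_1,Y_1)$ with new randomness. Then $T_1,\Gamma_1,\Gamma_2$ are independent.

### Step 3: Every increment is fresh

Put $\Delta_j^t=y_j^t-y_j^{t-1}$ and $\delta_j^t=\varepsilon_j^{t-1}-\varepsilon_j^t\ge0$.

**Lemma 3.** For every event $(j,t)$ with $t\le K+1$:

(a) $\Delta_j^t$ is $\delta_j^t$-fresh given $T_P$, for every past $P$ not containing $(j,t)$;

(b) $\zeta_j^t\approx S$ for some $S\sim\mathcal N(0,(Q_j-u_j^t)I)$.

Before the proof we note a consequence. Let $P\subset P'$ be pasts, and suppose that (a) holds for all events of $P'\setminus P$. Add these events to $P$ one at a time, in order of their rounds. Every intermediate set is a past, so (11) gives

$$\sum_{(j,t)\in P'\setminus P}\Delta_j^t\ \text{ is }\Big(\sum_{(j,t)\in P'\setminus P}\delta_j^t\Big)\text{-fresh given }T_P. \tag{12}$$

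*Proof.* We use induction on $t$.

For $t=0$, we have $s_j^0=0$ and $u_j^0=Q_j$, so (b) is trivial. By (R1), $O_j$ is Haar given $T_P$. By (9) and (5), $\Delta_j^0\approx O_jM_j(0,Q_j)$, which is conditionally uniform on the sphere of radius $(n\delta_j^0)^{1/2}$. That law is within $\mathcal W_2$-distance $O(1)$ of $\mathcal N(0,\delta_j^0I)$, which proves (a).

Now let $t\ge1$. We may enlarge $P$ to contain all strict predecessors of $(j,t)$. The last event of node $j$ in $P$ is then $(j,t-1)$. Write

$$T=T_P,\quad T^-=T_{C(j,t-1)},\quad u=u_j^{t-1},\quad u'=u_j^t,\quad b=\sqrt{u-u'},\quad\delta=\delta_j^t .$$

*The new input.* The vector $w=s_j^t-s_j^{t-1}$ is a function of $T$. It is the sum of the increments over the events of $C(j,t)\setminus\{(j,t)\}$ that lie outside $C(j,t-1)$. These events have rounds below $t$. By the induction hypothesis and (12), $w$ is $b^2$-fresh given $T^-$.

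*Three couplings.* Using independent auxiliary randomness for each, generate:

- $\Gamma\approx w$ from $(T^-,w)$, with $\Gamma\sim\mathcal N(0,b^2I)$ independent of $T^-$;
- $S\approx\zeta_j^{t-1}$ from $\zeta_j^{t-1}$, with $S\sim\mathcal N(0,(Q_j-u)I)$, using (b) for round $t-1$;
- $O'$ from $(T^-,O_j)$, with $O'$ Haar given $T^-$ and $\mathbb E\|O_j-O'\|_F^2=o(n)$, using (R2) and (10).

The vector $\zeta_j^{t-1}$ is a function of $T^-$. Together with (R1), this shows that $(O_j,O')$, $(T,\Gamma)$ and $S$ are conditionally independent given $T^-$. Hence

$$\Gamma\text{ is independent of }(S,O_j,O'),\qquad O'\text{ is independent of }(T,\Gamma,S). \tag{13}$$

Put $\xi=O'^\top\Gamma$. By the first part of (13), $\xi\sim\mathcal N(0,b^2I)$ is independent of $(S,O_j,O')$, and

$$\mathbb E\|O_j^\top\Gamma-\xi\|^2=b^2\,\mathbb E\|O_j-O'\|_F^2=o(n).$$

Thus $O_j^\top s_j^{t-1}\approx S$ and $O_j^\top s_j^t\approx S+\xi$. This proves (b).

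*Replacing the rotation.* By (9) and the Lipschitz bound,

$$\Delta_j^t\approx O_jh,\qquad h=M_j(S+\xi,u')-M_j(S,u).$$

Given $(S,O_j,O')$, the vector $h$ has mean zero, because $u=u'+b^2$. It is $\kappa$-Lipschitz in $\xi$, so the Gaussian Poincaré inequality bounds its conditional covariance by $\kappa^2b^2I$. Therefore

$$\mathbb E\|(O_j-O')h\|^2\le\kappa^2b^2\,\mathbb E\|O_j-O'\|_F^2=o(n),$$

and $\Delta_j^t\approx O'h$. If $b=0$, then $h=0$ and $\delta=0$, and (a) follows. Otherwise write $\xi=bZ$.

*The length of $h$.* Let $Z''$ be a further independent standard Gaussian vector. Then $M_j(S,u)$ and $M_j(S+\xi,u')$ are successive conditional expectations of $m_j(S+\xi+\sqrt{u'}Z'')$. Orthogonality of martingale increments gives

$$\mathbb E\|h\|^2=n\big(\Phi_j(u)-\Phi_j(u')\big)=n\delta .$$

The norm $\|h\|$ is an $O(1)$-Lipschitz function of standard Gaussian variables, so its variance is $O(1)$. Hence

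$$\mathbb E\big(\|h\|-\sqrt{n\delta}\big)^2=O(1). \tag{14}$$

*The direction of $h$.* Let $X=\langle h,Z\rangle$. The variances of $S$, $\xi$ and $\sqrt{u'}Z''$ add up to $Q_j$. Gaussian integration by parts and (1) therefore give

$$\mathbb EX=b\,\mathbb E\operatorname{tr}A_j(\sqrt{Q_j}Z)=0 .$$

The Poincaré inequality gives $\operatorname{Var}X=O(\mathbb E\|h\|^2+\mathbb E\|Z\|^2)=O(n)$.

The component of $h$ along $\xi$ has squared length $X^2/\|Z\|^2$. This is at most $2X^2/n$ when $\|Z\|^2\ge n/2$. The opposite event has probability $O(1/n)$, and on it we use the bound $\|h\|^2$ together with (14). The component thus has mean square $O(1)$. Consequently, the part $h^\perp$ of $h$ orthogonal to $\xi$ satisfies $h^\perp\approx h$, and (14) holds for $h^\perp$ as well.

*Conclusion of the induction.* Condition on $(T,\Gamma,S,\xi)$, which determines $h^\perp$. By the second part of (13), $O'$ is then uniform among the rotations that map $\xi$ to $\Gamma$. Hence $O'h^\perp=\|h^\perp\|\Theta$, where $\Theta$ is conditionally uniform on the unit sphere of the hyperplane $\Gamma^\perp$. It follows that $\Delta_j^t\approx\sqrt{n\delta}\,\Theta$.

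The uniform law on the sphere of radius $\sqrt{n\delta}$ in any hyperplane through the origin is within $\mathcal W_2$-distance $O(1)$ of $\mathcal N(0,\delta I)$. By convexity of $\mathcal W_2^2$, the same is true of the law of $\sqrt{n\delta}\,\Theta$ given $T$. This proves (a). ∎

### Step 4: The increments add up to the minimizer

Let $\bar x=g\sum_jy_j^K$ and $\bar\varepsilon=\sum_j\varepsilon_j^K$. The constants $C_1,C_2,C_3$ below depend only on $N,\mu,L,R$.

For $t>k$ the graph is complete. By (5) and $\omega_j=\sum_{l\ne j}r_l$,

$$\max_j\frac{\varepsilon_j^t}{r_j}\le\Big(1-\frac1\kappa\Big)\max_j\frac{\varepsilon_j^{t-1}}{r_j}.$$

Hence, uniformly in $n$,

$$\bar\varepsilon\le C_1(1-1/\kappa)^{K-k}. \tag{15}$$

Put $s_j=s_j^{K+1}=\sum_{l\ne j}y_l^K$, and let $X_j$ minimize $f_j(x)+\frac{\omega_j}2\|x\|^2-\langle s_j,x\rangle$. Since $u_j^{K+1}\le\bar\varepsilon$, equation (3) gives $\|X_j-x_j^{K+1}\|\le\sqrt{n\bar\varepsilon}/\mu$. By (4), $x_j^{K+1}\approx\bar x+g\Delta_j^{K+1}$. By Lemma 3, $\mathbb E\|\Delta_j^{K+1}\|^2\le n\bar\varepsilon+o(n)$. Together these give

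$$\frac1n\mathbb E\|X_j-\bar x\|^2\le C_2\bar\varepsilon+o(1).$$

The optimality condition for $X_j$ is $\nabla f_j(X_j)=s_j-\omega_jX_j$. Moreover, $\sum_js_j=(N-1)\bar x/g=\sum_j\omega_j\bar x$. Therefore

$$\sum_j\nabla f_j(X_j)=\sum_j\omega_j(\bar x-X_j).$$

Smoothness now gives $\|\sum_j\nabla f_j(\bar x)\|\le NL\sum_j\|X_j-\bar x\|$, and strong convexity yields

$$\frac1n\mathbb E\|\bar x-x^\star\|^2\le C_3\bar\varepsilon+o(1). \tag{16}$$

### Step 5: Proof of (8)

Let $P=C(i,k)$, and let $P'$ be the set of all events of rounds at most $K$. By (2) and (4),

$$x_i^k\approx x^P:=g\sum_{(j,t)\in P}\Delta_j^t,\qquad\bar x-x^P=g\sum_{(j,t)\in P'\setminus P}\Delta_j^t .$$

The corresponding variances telescope. By (12) and (6), $\bar x-x^P$ is $(e_i^k-g^2\bar\varepsilon)$-fresh given $T_P$.

The vector $[\hat x_i^k]-x^P$ is a function of $T_P$ and has norm $O(\sqrt n)$. Its expected inner product with $\bar x-x^P$ is therefore $o(n)$, and

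$$\frac1n\mathbb E\|\hat x_i^k-\bar x\|^2=e_i^k-g^2\bar\varepsilon+\frac1n\mathbb E\|\hat x_i^k-x_i^k\|^2+o(1).$$

We have $\|\hat x_i^k-x^\star\|\le(C+R/\mu)\sqrt n$. By (16), replacing $\bar x$ with $x^\star$ on the left changes it by at most $O(\sqrt{\bar\varepsilon})+o(1)$, with an implied constant independent of $K$. Let $n\to\infty$ and then $K\to\infty$, using (15). This proves (8). ∎

## Appendix C. Proof of Theorem 3

Set $\varepsilon_j^t=V_j$ for all $t<0$, and $d_{ii}=0$. The limiting recursion is

$$\varepsilon_i^t=\Phi_i\Big(\sum_{j\ne i}\varepsilon_j^{t-d_{ij}}\Big),\qquad e_i^t=g^2\sum_j\varepsilon_j^{t-d_{ij}} .$$

Concavity, monotonicity, the bound $\Phi_i(Q_i)\le V_i$ and the inequality in (5) all pass to the limit.

The matrix $G(\rho)$ is nonnegative and irreducible. Its spectral radius is continuous and strictly decreasing in $\rho$, and tends to infinity as $\rho\to0$. By (5), $G(1)r\le(1-1/\kappa)r$ componentwise, so the spectral radius at $\rho=1$ is below one. Hence $\rho_\star$ exists and is unique.

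*Upper bound.* Let $\pi>0$ satisfy $G(\rho_\star)\pi=\pi$. Choose $C$ so that $\varepsilon_j^t\le C\pi_j\rho_\star^{2t}$ for all $j$ and all $t<0$. Since $\Phi_i(u)\le\alpha_iu$, induction gives

$$\varepsilon_i^t\le C\rho_\star^{2t}\big(G(\rho_\star)\pi\big)_i=C\pi_i\rho_\star^{2t}\qquad\text{for all }t .$$

*Lower bound.* Because $\alpha_i>0$, we have $Q_i>0$ and $\Phi_i(u)>0$ for $u>0$. Thus $V_i>0$, and all $\varepsilon_i^t$ are positive.

Fix $\eta\in(0,1)$. Choose $\rho_\eta$ and $\pi^\eta>0$ with $(1-\eta)G(\rho_\eta)\pi^\eta=\pi^\eta$. By the upper bound, $u_i^t\to0$. Hence there is $t_0$ such that $\Phi_i(u_i^t)\ge(1-\eta)\alpha_iu_i^t$ for all $i$ and all $t\ge t_0$.

Choose $c>0$ so that $\varepsilon_j^t\ge c\,\pi_j^\eta\rho_\eta^{2t}$ for all $j$ and for $t_0-\max_{i,l}d_{il}\le t<t_0$. The same induction extends this inequality to all $t\ge t_0$. Therefore

$$\rho_\eta\le\liminf_{k\to\infty}(e_i^k)^{1/(2k)}\le\limsup_{k\to\infty}(e_i^k)^{1/(2k)}\le\rho_\star .$$

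Finally, $\rho_\eta\to\rho_\star$ as $\eta\to0$. ∎

## References

[1] S. Das, L. Schenato and S. Dey, "On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm," arXiv:2602.14830, 2026.

[2] A. Maritan, G. Sharma, L. Schenato and S. Dey, "Network-GIANT: Fully distributed Newton-type optimization via harmonic Hessian consensus," *IEEE Globecom Workshops*, 2023.

[3] S. Wang, F. Roosta-Khorasani, P. Xu and M. W. Mahoney, "GIANT: Globally improved approximate Newton method for distributed optimization," *NeurIPS*, 2018.

[4] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2018.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[6] Y. Tian, G. Scutari, T. Cao and A. Gasnikov, "Acceleration in distributed optimization under similarity," *AISTATS*, 2022.

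[7] D. Kovalev, E. Gasanov, A. Gasnikov and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *NeurIPS*, 2021.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[10] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[11] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[12] F. Pedregosa and D. Scieur, "Average-case acceleration through spectral density estimation," *ICML*, 2020.

[13] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

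[14] T. Minka, "Expectation propagation for approximate Bayesian inference," *UAI*, 2001.

[15] M. Opper and O. Winther, "Expectation consistent approximate inference," *J. Mach. Learn. Res.*, 2005.

[16] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[17] A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar and P. Schniter, "Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis," *NeurIPS*, 2018.

[18] K. Takeuchi, "Decentralized generalized approximate message-passing for tree-structured networks," *IEEE Trans. Inf. Theory*, 2024.

[19] A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian," *FOCS*, 2019.

[20] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[21] P. Biane, "Processes with free increments," *Math. Z.*, 1998.

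[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[23] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.
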